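# ITERATED MODIFIED HISTOGRAMS BEYOND THE DIVISIBLE CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modified histogram with $m$ cells, built on $n$ observations, can be iterated by taking each output as the next reference density. Berlinet and Biau proved, under an extra hypothesis, that the iteration stops when $m$ divides $n$, and left the other case as a conjecture. We show that, for all $2\le m\le n$, almost every trajectory either stops or, at a positive fraction of the steps, puts a fixed mass on an exponentially small neighborhood of an observation. We prove the conjecture when $n$ and $m$ are coprime and $n\ge 8m^3$. We also prove it when $n/m-1/2$ is an integer and $n\ge Cm^4\ln n$. In that case the iterates converge to $m/2$ point masses and the Kullback-Leibler error grows linearly, with an explicit slope. Finally, for $\sqrt n\ll m\ll n$ and under mild arithmetic conditions, the quantiles of the iterates cannot all settle at the empirical quantiles.

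**Keywords.** Modified histogram estimate, dynamical system, quantile, spacings, Kullback-Leibler divergence.

**American Mathematical Society subject classification.** 62G07, 37E05.

## 1 Introduction

The accuracy of an estimate $f^*$ of a density $f$ on the real line is often measured by the Kullback-Leibler divergence
$$D(f,f^*)=\int f\ln\frac f{f^*}\,\mathrm d\lambda ,$$
where $\lambda$ is the Lebesgue measure. For an ordinary histogram, one empty cell can make this error infinite. Barron [2] proposed the following remedy. Given independent observations $X_1,\dots,X_n$ with density $f$:

- choose a reference density $g$ and an integer $m$, with $2\le m\le n$;
- cut the line into $m$ intervals of probability $1/m$ under $g$, and count the number $N_j$ of observations in the $j$-th one;
- on that interval, estimate $f$ by
$$Bg=\frac{N_j+1}{n/m+1}\,g .$$

Barron, Györfi, and van der Meulen [3] proved consistency in divergence when $D(f,g)<\infty$, $m\to\infty$ and $n/m\to\infty$. The usual recommendation is to take $m$ of order $n^{1/3}$.

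Berlinet and Biau [4] asked whether one gains by using $Bg$ as a new reference, and studied the trajectory $\{B^pg\}_{p\ge0}$ for a fixed sample. When $m$ divides $n$, and under a hypothesis on the trajectory itself, they proved that it is almost surely stationary after finitely many steps. The selection of an iterate was later studied by Rouvière [12].

For most pairs $(n,m)$, however, $m$ does not divide $n$ and there is no stationary density. On this case, [4] offers a conjecture about the motion of the quantiles of $B^pg$ and two examples with $n=10$. It also reports simulations in which these quantiles converge to observations, where the iterates form peaks. We know of no published proof of the conjecture or of this convergence.

The present paper is devoted to that case, and makes no hypothesis on the trajectory in its four theorems.

- Theorem 1 holds for all $n$ and $m$. Almost surely, a trajectory that does not stop develops exponentially narrow peaks which carry a fixed mass.
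- Theorem 2 yields the conjecture for coprime $n$ and $m$ with $m\le n^{1/3}/2$.
- Theorem 3 gives a complete description when $n/m-1/2$ is an integer and $n\ge Cm^4\ln n$.
- Theorem 4 shows that the convergence seen in simulations is false in general.

Iterated multiplicative updates at the current quantiles also appear in Horstein's scheme and in probabilistic bisection [6], [7], where concentration at one point is the goal. Ataei and Forouzi [1] obtain condensation on quantiles for a fixed reweighting profile. Here the profile depends on the data and changes at every step.

Section 2 sets the notation and recalls the conjecture. The results are stated in Section 3, together with what remains open, and proved in Section 4.

## 2 Iteration with an arbitrary number of cells

As in [4], the distribution function $G$ of $g$ is assumed strictly increasing. A *sample* always consists of distinct points $X_{(1)}<\dots<X_{(n)}$. Put
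$$t=n/m,\qquad \tau=t+1 .$$
Let $\nu_p$ be the measure with density $(n+m)B^pg$, and let $Y_p(x)=\nu_p(]-\infty,x])$. The quantiles $q_i^p$ are defined by $Y_p(q_i^p)=i\tau$, with $q_0^p=-\infty$ and $q_m^p=\infty$. The $j$-th *cell* $]q_{j-1}^p,q_j^p]$ contains $N_j^p$ observations.

We usually omit the index $p$ and mark values at step $p+1$ with a prime. Set
$$S_i=N_1+\dots+N_i,\qquad d_j=N_j-t,\qquad \Delta_i=S_i-it,\qquad \alpha_j=\frac{N_j+1}{\tau}=1+\frac{d_j}{\tau}.$$
One step multiplies the density by $\alpha_j$ on cell $j$. We have $1/\tau\le\alpha_j\le m$ and $\sum_j\alpha_j=m$. Thus $B^pg=\rho_p\,g$, where $\rho_p(x)$ is the product of the first $p$ coefficients applied at $x$. Moreover $Y_{p+1}=T_p\circ Y_p$, where $T_p$ is affine on each $[(j-1)\tau,j\tau]$ and
$$T_p(i\tau)=S_i+i=i\tau+\Delta_i. \tag{1}$$

By (1), $q_i^{p+1}-q_i^p$ has the sign of $-\Delta_i^p$ (this is Lemma 1 of [4]). For $1\le i<m$, exactly one of four dynamics therefore occurs:

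- $\mathbf I(i)$: $\Delta_i^p=0$ for some $p$, and the quantile never moves again;
- $\mathbf R(i)$: $\Delta_i^p>0$ for all large $p$;
- $\mathbf L(i)$: $\Delta_i^p<0$ for all large $p$;
- $\mathbf O(i)$: $\Delta_i^p$ takes both signs infinitely often.

When $it\notin\mathbb N$, put $\xi_i=X_{(\lceil it\rceil)}$. Then $\Delta_i>0$ if and only if $q_i\ge\xi_i$, so $\mathbf O(i)$ means that the quantile oscillates around $\xi_i$.

**Conjecture (Berlinet and Biau [4]).** *Almost surely, $\mathbf I(i)$ holds when $it\in\mathbb N$ and $\mathbf O(i)$ holds when $it\notin\mathbb N$.*

We first note that, without divisibility, convergence of the partition is harmful to the estimate.

**Proposition 1.** *Assume that $m$ does not divide $n$, that $f>0$ almost everywhere, and that the sequences $\{q_i^p\}$, $1\le i<m$, have distinct finite limits. Then $\liminf_p D(f,B^pg)/p>0$.*

*Proof.* Choose nondegenerate compact intervals $E_1,\dots,E_m$ in the interiors of the limiting cells. For large $p$, one step multiplies $\prod_j\nu_p(E_j)$ by $\prod_j\alpha_j$. The $\alpha_j$ have mean 1, differ from 1 and take finitely many values, so $\prod_j\alpha_j\le e^{-c}$ for some $c>0$. Hence $\min_j\nu_p(E_j)=O(e^{-cp/m})$. Conclude with the data processing bound $D(f,f^*)\ge-(\int_Ef)\ln\int_Ef^*-\ln2$. ∎

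## 3 Asymptotic results

The first result puts no restriction on $n$ and $m$.

**Theorem 1.** *Let $2\le m\le n$ and $f\ll g$. There are constants $c,\delta>0$, depending only on $n$ and $m$, such that almost surely one of the following holds:*

- *the trajectory $\{B^pg\}$ is stationary;*
- *the set of steps $p$ at which*
$$\max_{1\le l\le n}\ \int_{\{x:\ |G(x)-G(X_l)|\le e^{-cp}\}}B^pg\,\mathrm d\lambda\ \ge\ \delta$$
*has lower density at least $c$.*

*If $m$ does not divide $n$, the second alternative holds almost surely.*

If $g$ is continuous and positive, the Cauchy-Schwarz inequality shows that $\int(B^pg)^2\mathrm d\lambda$ grows exponentially along these steps. The constant $\delta$ supplied by the proof is very small.

The other results hold for every sample.

**Theorem 2.** *Assume that $n\ge8m^3$ or that $m\le3$. Then neither $\mathbf R(i)$ nor $\mathbf L(i)$ occurs, for any $i$. In particular $\mathbf O(i)$ holds whenever $it\notin\mathbb N$.*

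**Corollary 1.** *If $n$ and $m$ are coprime, and $n\ge8m^3$ or $m\le3$, the conjecture is true for every sample.*

This range includes the recommended order $n^{1/3}$ for $m$. The corollary also rules out the dynamics $\mathbf O(1)$–$\mathbf R(2)$ for $n=10$ and $m=3$, which [4] put forward as a possible counterexample.

In the next case we can identify the limit of the trajectory.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Assume that $n/m-1/2$ is an integer, and that $m=2$ or $n\ge Cm^4\ln n$. Put*
$$\Lambda=-\frac12\ln\Big(1-\frac{m^2}{4(n+m)^2}\Big).$$
*Then, for every sample:*

- *$\mathbf I(i)$ holds for even $i$. For odd $i$, $\mathbf O(i)$ holds and $q_i^p\to\xi_i$.*
- *The law with density $B^pg$ converges weakly to the uniform law on $\{\xi_1,\xi_3,\dots,\xi_{m-1}\}$.*
- *At each $x$ outside this set, $\ln\rho_p(x)=-\Lambda p+O(1)$.*
- *For every density $f$, $\int|f-B^pg|\,\mathrm d\lambda\to2$. If $D(f,g)<\infty$, then*
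$$\lim_{p\to\infty}\frac1pD(f,B^pg)=\Lambda .$$

Thus the $L_1$ error tends to its largest possible value. In the long run each step adds on average about $m^2/(8n^2)$ to the divergence when $n/m$ is large, whatever $f$, $g$ and the sample may be.

If all integer-level quantiles stop and the others converge to the $\xi_i$, then $\max_i|\Delta_i^p|<1$ for large $p$. This can fail when the cells are numerous. Write $\|x\|$ for the distance from $x$ to the nearest integer.

**Theorem 4.** *For each $\eta\in\,]0,1/2[$ there is a constant $C_\eta$ with the following property. Assume that*
$$n\ge C_\eta m,\qquad m^2\ge C_\eta\,n\gcd(n,m),\qquad \|t\|\ge\eta,\qquad \|jt\|\ge\eta^3\quad(1\le j\le4/\eta).$$
*Then, for every sample, $\max_i|\Delta_i^p|\ge1$ for infinitely many $p$. In particular, if $n$ and $m$ are also coprime, some sequence $\{q_i^p\}$ does not converge to $\xi_i$.*

The last two conditions exclude a set of fractional parts of $t$ of measure at most $6\eta$.

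Two questions are not settled here. First, when $n\ge8m^3$, the conjecture can only fail through an integer-level quantile that oscillates forever. Apart from the coprime case, we exclude this only in the setting of Theorem 3. Second, outside Theorem 3 and Proposition 1, we do not know whether $D(f,B^pg)\to\infty$ whenever $m$ does not divide $n$.

## 4 Proofs of the theorems

Two lemmas are used repeatedly. The first is arithmetic. Write $\tau=a/b$ in lowest terms, so that $b=m/\gcd(n,m)$, and $it\in\mathbb N$ if and only if $b$ divides $i$.

**Lemma 1.** *Let $T$ be a composition of $s\ge1$ maps of the form $T_p$, and let $0\le i,j\le m$.*

(i) *If $T(i\tau)\ne j\tau$, then $|T(i\tau)-j\tau|\ge\tau a^{-s}$.*

(ii) *If $T(i\tau)=j\tau$, then $jt\in\mathbb N$.*

(iii) *If $it\notin\mathbb N$ and $x\in\mathbb R$, then $Y_p(x)$ cannot tend to $i\tau$ along an increasing sequence of steps with bounded gaps.*

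*Proof.* In the variable $u=y/\tau$, the map $T_p$ acts on $[l-1,l]$ by
$$u\mapsto\frac ba\big[S_{l-1}+l-1+(N_l+1)(u-l+1)\big].$$
By induction, $T(i\tau)/\tau\in ba^{-s}\mathbb Z$. This gives (i). It also gives (ii), since $a$ and $b$ are coprime.

If (iii) failed, one of finitely many compositions $T$ would lead from a term of the sequence to the next infinitely often. By continuity $T(i\tau)=i\tau$, contradicting (ii). ∎

For a bounded sequence $\{u_p\}$, let $\langle u\rangle$ be the limit of $P^{-1}\sum_{p<P}u_p$ along an arbitrary fixed free ultrafilter. This average is linear and positive, and it ignores finitely many terms. If $v_p>0$ is bounded above and $\ln(v'/v)$ is bounded, telescoping gives
$$\langle\ln(v'/v)\rangle\le0. \tag{2}$$

The *spacings* are the intervals $\Gamma_l=\,]X_{(l)},X_{(l+1)}[$, $0\le l\le n$, with $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$. Let $\gamma_l=\nu_p(\Gamma_l)$, and let $w_{jl}$ be the fraction of this mass that lies in cell $j$. By concavity,
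$$\ln(\gamma_l'/\gamma_l)=\ln\sum_jw_{jl}\alpha_j\ge\sum_jw_{jl}\ln\alpha_j. \tag{3}$$
The second lemma applies (2) to the product of spacings, the criterion of Cheng and Amin [5] and Ranneby [11]. Put
$$h(\alpha)=\alpha\ln\alpha-\alpha+1\ge0,\qquad \mathcal E=\sum_jh(\alpha_j)=\sum_j\alpha_j\ln\alpha_j,\qquad V=\sum_j|d_j| .$$

**Lemma 2.** *For all $n$, $m$ and every sample, $\langle\mathcal E\rangle\le8m/\tau^2$ and $\langle V^2\rangle\le16m^2$.*

*Proof.* Cell $j$ meets at most $N_j+1$ spacings and contains at least $N_j-1$ of them. Hence $\sum_lw_{jl}=\tau\alpha_j-c_j$ with $0\le c_j\le2$. Summing (3) over $l$ and using (2),
$$\tau\langle\mathcal E\rangle\le2\Big\langle\sum_j\ln^+\alpha_j\Big\rangle .$$
For $\alpha\ge1$ we have $h(\alpha)=\int_1^\alpha\ln u\,\mathrm du\ge(\ln\alpha)^2/2$. The right side is therefore at most $2\sqrt{2m\langle\mathcal E\rangle}$, which proves the first bound.

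Pinsker's inequality for the laws $(\alpha_j/m)$ and $(1/m)$ reads $V^2\le2m\tau^2\mathcal E$, which proves the second. ∎

### 4.1 Proof of Theorem 1

We compare the expansion of an interval with the number of times it is cut, a standard idea for piecewise expanding maps (see Lasota and Yorke [9]).

Since $f\ll g$, it suffices to treat observations with density $g$. Let $\mathcal F_p$ record which cell contains each $X_l$ at steps $0,\dots,p-1$. It determines the quantiles up to step $p$. Let $I_l^p$ be the intersection of the cells containing $X_l$ at these steps, with $I_l^0=\mathbb R$.

By induction, the samples with the same history are exactly those in $I_1^p\times\dots\times I_n^p$. Given $\mathcal F_p$, the law of $X_l$ is therefore $g$ conditioned on $I_l^p$.

Call $p$ a *cut* for $l$ if some $q_i^p$ is interior to $I_l^p$. This event belongs to $\mathcal F_p$. Put
$$\iota_l^p=\ln\frac{\nu_0(I_l^p)}{\nu_0(I_l^{p+1})}\ge0 .$$
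The conditional expectation of $\exp\iota_l^p$ is the number of pieces into which the cells divide $I_l^p$. It is at most $m$ at a cut and equals 1 otherwise.

Let $K_l(P_0,P)$ be the number of cuts in $[P_0,P[$. Then $m^{-K_l(P_0,P)}\exp\sum_{P_0\le p<P}\iota_l^p$ has expectation at most 1. By Markov's inequality and the Borel-Cantelli lemma, almost surely, for all large $P$, all $P_0<P$ and all $l$,
$$\sum_{P_0\le p<P}\iota_l^p\le K_l(P_0,P)\ln m+4\ln P. \tag{4}$$

Suppose that the trajectory is not stationary, as is necessarily the case when $m$ does not divide $n$. Then the counts are never all equal. There are finitely many count vectors, so $\tau\mathcal E\ge3n\kappa$ at every step, for some $\kappa=\kappa(n,m)>0$. One step increases $\sum_l\ln\rho_p(X_l)$ by
$$\sum_jN_j\ln\alpha_j=\tau\mathcal E-\sum_j\ln\alpha_j\ge3n\kappa .$$
For each $P$ there is thus an $l$ with $\rho_P(X_l)\ge e^{3\kappa P}$. Since $\rho_P$ is constant on $I_l^P$ and $B^Pg$ has integral 1, we get $\sum_{p<P}\iota_l^p\ge3\kappa P$.

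Let $P_0<P$ be the largest index with $\sum_{p<P_0}\iota_l^p<\kappa P$. Then
$$\int_{I_l^p}g\,\mathrm d\lambda\le e^{-\kappa P}\qquad(p>P_0). \tag{5}$$
By (4), for large $P$ there are at least $\kappa_1P$ cuts in $[P_0,P[$, where $\kappa_1=\kappa/\ln m$.

Fix $s=\lceil3/\kappa_1\rceil$. At most $P/s$ gaps between these cuts exceed $s$. So, for large $P$, at least $\kappa_1P/2$ cuts $p\in\,]P_0,P[$ follow the previous cut $p_0$ by at most $s$ steps.

At such a cut, $I_l^p=I_l^{p_0+1}$ has an endpoint $q_i^{p_0}$ and an interior point $q_j^p$. Now $Y_p(q_i^{p_0})$ is the image of $i\tau$ by a composition of at most $s$ maps, and it differs from $Y_p(q_j^p)=j\tau$. Lemma 1(i) gives $\nu_p(I_l^p)\ge\tau a^{-s}$.

Together with (5), this proves the theorem with $\delta=a^{-s}/m$ and $c=\min(\kappa,\kappa_1/2)$. ∎

### 4.2 Proof of Theorem 2

Assume $\mathbf R(i)$, with $n$ and $m$ arbitrary for the moment. For large $p$ the quantile $q_i^p$ decreases, so $S_i^p$ is eventually a constant $S\ge2$. Put $\Delta=S-it\ge1/m$. For large $p$, define
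$$u=\nu_p(]X_{(S-1)},X_{(S)}]),\qquad z=\nu_p(]X_{(S)},q_i^p]),\qquad z^*=\nu_{p+1}(]X_{(S)},q_i^p]).$$
By (1), $z^*=z'+\Delta$. Hence $z\ge\Delta/m$, and $u/z$ is bounded above.

Let $\alpha$ be the coefficient of the cell containing $X_{(S)}$. The cells between that one and $q_i^p$ are empty and have the smallest possible coefficient. Therefore $z^*\le\alpha z$.

If $X_{(S-1)}$ lies in the same cell as $X_{(S)}$, then $u'=\alpha u$. Otherwise $X_{(S)}$ is alone in its cell and $\alpha=2/\tau$. Nonempty cells have coefficient at least $2/\tau$, and empty cells have coefficient $1/\tau$. In all cases,
$$u'\ge2^{-\omega}\alpha u,$$
where $\omega=1$ if an empty cell lies between $X_{(S-1)}$ and $X_{(S)}$, and $\omega=0$ otherwise. It follows that
$$\ln\frac{u'/z'}{u/z}\ge\ln\frac{z^*}{z^*-\Delta}-\omega\ln2\ge\frac\Delta{z^*}-\omega\ln2 .$$
By (2) and the Cauchy-Schwarz inequality,
$$\Delta\le\langle z^*\rangle\,\langle\omega\rangle\ln2. \tag{6}$$
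The dynamics $\mathbf L(i)$ leads to the mirror inequality for $|\Delta|$, using $X_{(S+1)}$ and $X_{(S+2)}$.

The event $\omega=1$ requires three cells on one side of $q_i$. It cannot occur if $m\le3$, and (6) is then a contradiction.

Assume now that $n\ge8m^3$, so that $\tau\ge8m^2+1\ge33$. An empty cell contributes $h(1/\tau)\ge0.86$ to $\mathcal E$. By Lemma 2,
$$\langle\omega\rangle\le\frac{8m}{0.86\,\tau^2}.$$
Under $\nu_{p+1}$, cell $j$ of step $p$ has mass $N_j+1$, and $|d_j|\le V/2$. Hence $z^*\le\tau+V/2+m$, and Lemma 2 gives $\langle z^*\rangle\le\tau+3m\le19\tau/16$. Then (6) yields
$$|\Delta|\le7.7\,m/\tau<1/m,$$
a contradiction. ∎

Corollary 1 follows, since $it\notin\mathbb N$ for $1\le i<m$ when $n$ and $m$ are coprime.

**Remark 1.** For any $n$ and $m$, inequality (6) excludes $\mathbf R(i)$ and $\mathbf L(i)$ as soon as no cell is empty for large $p$.

### 4.3 Proof of Theorem 3

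Write $t=k+1/2$, and note that $m$ is even. We first show that the even quantiles stop. There is nothing to prove if $m=2$, so let $n\ge Cm^4\ln n$ with $C$ large. Put $\varepsilon=m^2(\ln\tau)/\tau$, so that $m\varepsilon\le1/C$. The constants in $O(\varepsilon)$ are absolute.

The next lemma rests on a discrete form of Kato's inequality [8].

**Lemma 3.** *We have $\sum_j|\langle d_j\rangle|=O(\varepsilon)$. Moreover, let $K_i=\ell i+\ell_0$, with $\ell\in\{k,k+1\}$ and $\ell_0$ an integer, $|\ell_0|\le m$. Then $\pi_i=\langle(S_i-K_i)^+\rangle$ satisfies*
$$\pi_i-\pi_{i-1}\le\pi_j-\pi_{j-1}+O(\varepsilon)\qquad(1\le i\le j\le m). \tag{7}$$
*The same holds with negative parts in place of positive parts.*

*Proof.* Consider two families of spacings, and attach a number to each member:

- to the spacing of index $\lfloor(j-1/2)t\rfloor$, $1\le j\le m$, attach $x_j=d_j$;
- to the spacing of index $K_i$, $1\le i<m$, attach $x_i=\chi_id_i+(1-\chi_i)d_{i+1}$, where $\chi_i$ is the fraction of its mass lying to the left of $q_i$.

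In each family, $\sum|x_i|\le2V$ and the indices are at least $k$ apart. We claim that, for any subfamily of either family and at every step,
$$\sum x_i\le\tau\sum\ln(\gamma'/\gamma)+O\big(V^2(\ln\tau)/\tau\big). \tag{8}$$

Suppose first that $V\le t/10$. Then all $|\Delta_i|\le t/20$. The $j$-th spacing of the first family lies in cell $j$, and the $i$-th spacing of the second lies in cells $i$ and $i+1$. Its mass is multiplied by exactly $1+x_i/\tau$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, (8) follows.

Suppose next that $V>t/10$. A cell with $\alpha_j<1$ has at most $k$ observations, so it meets at most two spacings of the family. By convexity of $-\ln$ on $[1/\tau,1]$, such a cell satisfies $-\tau\ln\alpha_j\le2|d_j|\ln\tau$. By (3), $\tau\sum\ln(\gamma'/\gamma)\ge-4V\ln\tau$. As $V\le10V^2/t$, (8) follows again.

Apply (8) to the subfamily on which $\langle x_i\rangle>0$. By (2) and Lemma 2, $\sum\langle x_i\rangle^+=O(\varepsilon)$. For the first family this gives the first assertion, because $\sum_jd_j=0$.

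For the second family, put $e_i=S_i-K_i$. We have $\chi_i=1$ if $e_i>0$ and $\chi_i=0$ if $e_i<0$. Hence $y^+\ge e_i^++\chi_i(y-e_i)$ for every real $y$. Taking $y=e_{i-1}$ and $y=e_{i+1}$,
$$e_{i+1}^+-2e_i^++e_{i-1}^+\ge\chi_i(d_{i+1}-d_i)=d_{i+1}-x_i .$$
Averaging over time and summing over consecutive indices gives (7). For negative parts, use $e^-=e^+-e$ and $\langle e_i-e_{i-1}\rangle=t-\ell+O(\varepsilon)$. ∎

**The even quantiles stop.** Suppose that $i\le m-4$ is even and that $\Delta_i^p=0$ for large $p$. This is true for $i=0$. Put $J=m-i$ and
$$H_j=S_{i+j}-it-kj\qquad(0\le j\le J).$$
For large $p$ we have $H_0=0$ and $H_J=J/2$. By Lemma 3, $\langle H_j\rangle=j/2+O(\varepsilon)$.

The sequence $\langle(H_j-j)^+\rangle$ vanishes at $j=0$ and at $j=J$. By (7), its first increment $\langle(H_1-1)^+\rangle$ is $O(\varepsilon)$. Now let $\sigma_j=\langle(H_j-1)^-\rangle$. Then
$$\sigma_1=1-\langle H_1\rangle+\langle(H_1-1)^+\rangle=\tfrac12+O(\varepsilon).$$
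If $\mathbf I(i+2)$ fails, $H_2-1=\Delta_{i+2}$ is always a nonzero integer, and its average is $O(\varepsilon)$. Hence $\sigma_2\ge1/2-O(\varepsilon)$. By (7), all later increments of $\sigma_j$ are at least $-O(\varepsilon)$, so that
$$0=\sigma_J\ge\tfrac12-O(m\varepsilon).$$
This is false for large $C$. By induction, all even quantiles stop.

**Each block of two cells collapses.** Fix an odd $i$ and consider only the steps after the even quantiles have stopped. The block $]q_{i-1},q_{i+1}]$ is then fixed and has mass $2\tau$. It contains $2k+1\ge3$ observations, whose median is $\xi=\xi_i$.

Write $\Delta=\Delta_i$, so that $1/2\le|\Delta|\le\tau-1$. The left and right cells have coefficients $1+\Delta/\tau$ and $1-\Delta/\tau$. Put $z=i\tau-Y_p(\xi)\in\,]-\tau,\tau[$, and count $z=0$ as positive. Then $z$ and $\Delta$ have the same sign, and
$$z'=(1+|\Delta|/\tau)z-\Delta. \tag{9}$$

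Let $\beta=1+1/(2\tau)\le6/5$. While the sign of $z$ is unchanged, $\tau-|z|$ is multiplied by at least $\beta$ at each step. Just after a change of sign, $|z'|\le|\Delta|$, so $\tau-|z'|\ge1$. The sign therefore changes infinitely often, with bounded gaps, and $\mathbf O(i)$ holds. By Lemma 1(iii), there is $z_0>0$ such that $z\ge z_0$ infinitely often and $z\le-z_0$ infinitely often.

Fix $x\in\,]\xi,q_{i+1}[$ and let
$$v=\frac{\nu_p(]\xi,x])}{\nu_p(]\xi,q_{i+1}])}\in\,]0,1[ .$$
If $z\le0$, then $v'=v$. If $z>0$, then $v'=\psi(v)$, where $\psi$ is concave, fixes 0 and 1, and is affine on each side of $y=z/(\tau+z)<1/2$. Its two slopes are proportional to $1+\Delta/\tau$ and $1-\Delta/\tau$, whence $\psi(y)-y\ge y(1-y)/(2\tau)$. By concavity,
$$v'-v\ge\frac{y(1-y)}{2\tau}\min(v,1-v).$$
Thus $v$ never decreases and, since $z\ge z_0$ infinitely often, it tends to 1. Hence $\nu_p(]x,q_{i+1}])\to0$.

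The same argument applies to the left of $\xi$. The whole mass of the block concentrates at $\xi$, which proves the weak convergence. Each cell has mass $\tau$, so $q_i^p\to\xi$.

**The rate.** Since $q_i^p\to\xi$, eventually $\Delta=\pm1/2$ and (9) becomes
$$z'=\beta z-\tfrac12\operatorname{sign}z .$$
This is the piecewise linear Lorenz map studied by Parry [10]. After a change of sign, $|z|\le1/2$ forever. From then on, if two consecutive values have the same sign, the second lies in
$$Z=[-(\beta-1)/2,\ (\beta-1)/2].$$
Since $\beta(\beta-1)<1$ and $\beta^2<2$, a value in $Z$ is followed by one of the opposite sign, and then by a value in $Z$. So the signs eventually come in opposite pairs, and the partial sums of $\Delta^p$ are bounded.

A point $x\ne\xi$ of the block eventually stays on one side of $q_i^p$. It receives the coefficients $1+1/(2\tau)$ and $1-1/(2\tau)$ equally often, up to a bounded difference. Hence $\ln\rho_p(x)=-\Lambda p+O(1)$.

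In particular $B^pg\to0$ almost everywhere, and
$$\int|f-B^pg|\,\mathrm d\lambda=2-2\int\min(f,B^pg)\,\mathrm d\lambda\to2 .$$
Finally, $D(f,B^pg)=D(f,g)-\int f\ln\rho_p\,\mathrm d\lambda$ and $|\ln\rho_p|\le p\ln(m\tau)$. Dominated convergence gives the last assertion. ∎

### 4.4 Proof of Theorem 4

By the choice of $C_\eta$, both $\tau$ and $b/\tau$ are as large as we wish. Constants may depend on $\eta$. Suppose that $|\Delta_j^p|<1$ for all $j$ and all large $p$, and consider only such steps. Then $|d_j|<2$ and no cell is empty. By Remark 1, $\mathbf O(j)$ holds whenever $jt\notin\mathbb N$.

For such $j$, let $\varphi_j$ be the fractional part of $jt$, and put $z_j=j\tau-Y_p(\xi_j)$ and $e_j=\mathbf 1_{\{z_j\ge0\}}$. Then
$$\Delta_j=e_j-\varphi_j,\qquad z_j'=\begin{cases}\alpha_jz_j-(1-\varphi_j)&\text{if }z_j\ge0,\\ \alpha_{j+1}z_j+\varphi_j&\text{if }z_j<0.\end{cases}\tag{10}$$

Let $\theta$ be the fractional part of $t$, and choose $i<b$ with $\varphi_i=1/b$. Then $\varphi_{i+1}=\theta+1/b$ and $\varphi_{i+2}=2\theta+1/b-\mathbf 1_{\{\theta>1/2\}}$. Both lie in $[\eta^3/2,1-\eta^3/2]$, and in particular $i+2<m$.

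We shall show that the spacing to the right of $\xi_i$ loses all its mass, although $q_i$ keeps entering it.

**The two neighboring quantiles.** Let $j\in\{i+1,i+2\}$. By (10), $|z_j|\le1$ after a change of sign, and this bound persists. Therefore $z_j'=z_j-\Delta_j+O(1/\tau)$ and $\langle e_j\rangle=\varphi_j+O(1/\tau)$.

When $e_{i+1}=0$,
$$N_{i+2}-N_{i+1}=\Delta_i-2\Delta_{i+1}+\Delta_{i+2}=e_i+e_{i+2}+\mathbf 1_{\{\theta>1/2\}}\in[0,3]. \tag{11}$$
Consider the steps at which $e_{i+1}=0$ and $N_{i+2}>N_{i+1}$. If $\theta>1/2$, their frequency is $1-\langle e_{i+1}\rangle$. If $\theta<1/2$, it is at least $\langle e_{i+2}\rangle-\langle e_{i+1}\rangle$. In both cases it is at least $3\eta/4$.

Modulo 1, each step adds $\theta+O(1/\tau)$ to $z_{i+1}$. By the assumption on $\|jt\|$, two steps with $|z_{i+1}|<\eta^3/4$ are more than $4/\eta$ apart. Consequently, with frequency at least $\eta/2$,
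$$z_{i+1}\le-\eta^3/4\quad\text{and}\quad N_{i+2}-N_{i+1}\ge1. \tag{12}$$

Let $W=\nu_p(]\xi_i,\xi_{i+1}])=\tau+z_i-z_{i+1}$. Then
$$W'=\alpha_{i+1}W+\frac{N_i-N_{i+1}}\tau z_i^++\frac{N_{i+2}-N_{i+1}}\tau z_{i+1}^- . \tag{13}$$
When $e_i=1$, the integer $N_i-N_{i+1}=2\Delta_i-\Delta_{i-1}-\Delta_{i+1}$ exceeds $-2/b$, so it is nonnegative. With (11), this shows that the last two terms of (13) are nonnegative.

**The quantile $q_i$.** By (10), a negative value of $z_i$ is followed by a value below $1/b$. A value in $[0,1/b[$ is followed by one in $[-1,-1/2]$. Eventually, then, the steps with $e_i=1$ are isolated and $W\le\tau+2$.

During a run of negative values, $v=z_i/W$ satisfies
$$v'-v=|v|\,\frac{W'-\alpha_{i+1}W}{W'}+\frac1{bW'}\ \ge\ \frac1{b(\tau+2)} . \tag{14}$$
The run starts with $-1/(\tau-2)\le v\le-1/(2\tau+4)$. Hence its length is bounded, and throughout it $|z_i|\le2$ and $W\ge\tau-3$.

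By (11) and (13), the increment in (14) is then $O(\tau^{-3}+(b\tau)^{-1})$. This bounds the length of each run from below and gives
$$\langle e_i\rangle=O(\tau^{-2}+b^{-1}). \tag{15}$$

**Conclusion.** By (12) and (13), $\ln(W'/W)-\ln\alpha_{i+1}$ is always nonnegative. With frequency at least $\eta/2$, it exceeds a positive constant times $\tau^{-2}$. By (2),
$$\langle\ln\alpha_{i+1}\rangle\le-c/\tau^2$$
for some $c=c(\eta)>0$.

Let $\gamma$ be the mass of the spacing with left endpoint $\xi_i$. This spacing lies in cell $i+1$ when $e_i=0$, and in cells $i$ and $i+1$ otherwise. Hence $\ln(\gamma'/\gamma)\le\ln\alpha_{i+1}+O(e_i/\tau)$. By (15),
$$\langle\ln(\gamma'/\gamma)\rangle\le-\frac c{\tau^2}+O\Big(\frac1{\tau^3}+\frac1{b\tau}\Big)\le-\frac c{2\tau^2}.$$
This holds for every ultrafilter, so $\gamma\to0$.

When $e_i=1$, the quantile $q_i$ has not passed the next observation, so $0\le z_i\le\gamma$. Thus $Y_p(\xi_i)\to i\tau$ along a sequence of steps with bounded gaps. This contradicts Lemma 1(iii) and completes the proof. ∎
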